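# Neural Temporal-Difference Learning Is Globally Optimal up to $m^{-1/2}$, and No Further

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cai, Yang, Lee and Wang proved that projected temporal-difference learning (TD) with a two-layer ReLU network of width $m$ reaches the global optimum of the mean-squared projected Bellman error up to a squared error $O(m^{-1/4})$, provided that the stationary distribution puts little mass near hyperplanes. Analyses of ReLU networks that drop this condition give $\widetilde O(m^{-1/6})$. We determine the worst-case error in both settings. With projection radius $B$, it is $\Theta(B^3m^{-1/2})$ under the condition and $\Theta(B^{7/3}m^{-1/6})$ without it. The lower bounds persist however long the algorithm runs. On the same instances, neural TD also falls short of the best network in its own feasible set by the same order, for every choice of stepsizes.

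## 1 Introduction

TD (Sutton, 1988) evaluates a policy by moving its predictions towards bootstrapped targets. With nonlinear function approximation it can diverge (Tsitsiklis and Van Roy, 1997). Cai et al. (2019) showed that width prevents this. Suppose that a two-layer ReLU network is kept within distance $B$ of its initialization. Then its squared distance to the minimizer of the mean-squared projected Bellman error (MSPBE) is at most a term that vanishes with the number of iterations, plus
$$O(B^3m^{-1/2}+B^{5/2}m^{-1/4}).\tag{1.1}$$
This requires a regularity condition on the stationary distribution. Their multi-layer extension and the analysis of Xu and Gu (2020) avoid the condition and obtain $\widetilde O(m^{-1/6})$.

These terms determine how much overparametrization global optimality requires. They come from worst-case bounds on the error of local linearization, so one may suspect that the algorithm never incurs them. Three obstacles stand in the way of settling the matter. (i) A lower bound must control the actual iterates for all time. Finding a badly linearized point in the feasible set is not enough. (ii) The network does not start at zero, and the rewards cannot be adapted to its random initial function. (iii) The Gaussian initialization contains neurons of very small norm, whose activation patterns are cheap to change. This defeats the direct way of improving (1.1).

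**Contribution:** We prove that the second term of (1.1) can be deleted and that the first cannot be improved, in either $B$ or $m$. Without the regularity condition, we prove that the sharp order for two-layer networks is $B^{7/3}m^{-1/6}$. The width needed to guarantee squared error $\varepsilon$ is therefore $\Theta(\varepsilon^{-2})$ with the condition, down from $O(\varepsilon^{-4})$, and $\Theta(\varepsilon^{-6})$ without it.

The hard instance has a reward that oscillates at scale $m^{-1/3}$, together with a rarely visited region. The linearized model spends its norm budget on the oscillation and neglects the rare region. The ReLU network could also profit from the oscillation, but only by moving distant neurons towards it. TD cannot do so, because almost all of those neurons move in lockstep with a constant fraction of the network. It fits the rare region instead. The upper bound rests on a new inequality, which bounds the linearization error of a semigradient in terms of the size of that semigradient.

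**More Related Work:** Ke et al. (2024, Table 1) list the known width requirements as $\varepsilon^{-4}$ and $\varepsilon^{-6}$ for ReLU networks, and $\varepsilon^{-2}$ for smooth activations (see also Tian et al., 2023). The arguments for smooth activations use a Hessian bound that ReLU does not satisfy. Cayci et al. (2023) obtain a faster rate for ReLU with a different projection, a symmetric initialization and a realizable value function. We make no realizability assumption. Settai et al. (2026) study regularized TD at infinite width. We know of no earlier lower bound on the width term of neural TD.

Boix-Adserà and Littwin (2023) give tight finite-time linearization bounds for smooth models. Safran and Shamir (2018) exhibit spurious minima of ReLU networks. Holzmüller and Steinwart (2022) show that gradient descent can get stuck because activation patterns never change, an idea that our lockstep argument shares. Our descent lemma adapts those of Bhandari et al. (2018) and Cai et al. (2019). Other borrowed tools are credited where they are used.

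## 2 Background

### 2.1 Policy Evaluation

Fix a policy $\pi$ and a discount factor $\gamma\in[0,1)$. State-action pairs are represented by unit vectors $x\in\mathbb R^d$, with $d\ge3$. They form a Markov chain with transition operator $P$ and stationary distribution $\mu$, and they yield rewards $r(x)$. We call $(P,\mu,r)$ an *instance*.

Let $\mathcal T^\pi Q=r+\gamma PQ$ and $A=I-\gamma P$, so that the Q-function is $Q^\pi=A^{-1}r$. Since $P$ is nonexpansive in $L^2(\mu)$,
$$\langle Af,f\rangle_\mu\ge(1-\gamma)\|f\|_\mu^2,\qquad \|Af\|_\mu\le2\|f\|_\mu.\tag{2.1}$$

### 2.2 Optimization Formulation

For a closed convex class $\mathcal F\subseteq L^2(\mu)$, let $\mathrm{MSPBE}(Q)=\|Q-\Pi_{\mathcal F}\mathcal T^\pi Q\|_\mu^2$. The map $\Pi_{\mathcal F}\mathcal T^\pi$ is a $\gamma$-contraction. It has a unique fixed point $Q_*$, and
$$(1-\gamma)^2\|Q-Q_*\|_\mu^2\le \mathrm{MSPBE}(Q)\le4\|Q-Q_*\|_\mu^2.\tag{2.2}$$

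## 3 Neural Temporal-Difference Learning

We use the algorithm of Cai et al. (2019) unchanged. The network is
$$\widehat Q(x;W)=\frac1{\sqrt m}\sum_{i=1}^m b_i\,\sigma(W_i^\top x),\qquad \sigma(s)=\max\{s,0\}.$$
The signs $b_i\sim\mathrm{Unif}\{\pm1\}$ and the initial weights $w_i=W_i(0)\sim N(0,I_d/d)$ are independent. With $S_B=\{W:\|W-W(0)\|\le B\}$, the iteration and its output are
$$W(t+1)=\Pi_{S_B}\bigl(W(t)-\eta g(t)\bigr),\qquad \widehat Q_{\rm out}=\widehat Q\Bigl(\cdot\,;\frac1T\sum_{t=0}^{T-1}W(t)\Bigr).\tag{3.1}$$

The *stochastic update* draws a fresh stationary transition $(x,x')$ and uses
$$g(t)=\bigl(\widehat Q(x;W(t))-r(x)-\gamma\widehat Q(x';W(t))\bigr)\nabla_W\widehat Q(x;W(t)),$$
with $\sigma'(s)=\mathbf 1\{s>0\}$ and $\eta=\min\{(1-\gamma)/8,T^{-1/2}\}$. The *population update* uses the expectation of this vector over $(x,x')$, with $\eta=(1-\gamma)/8$. We write $\varrho_T=T^{-1/2}$ for the first update and $\varrho_T=T^{-1}$ for the second.

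Define
$$\Phi_WZ(x)=\frac1{\sqrt m}\sum_i b_i\mathbf 1\{W_i^\top x>0\}Z_i^\top x,\qquad G_\delta(w)=\mathbb E_\mu\bigl[\delta(x)\mathbf 1\{w^\top x>0\}x\bigr].$$
Then $\widehat Q(\cdot;W)=\Phi_WW$ and $|\Phi_WZ(x)|\le\|Z\|$. The adjoint is $(\Phi_W^*\delta)_i=b_iG_\delta(W_i)/\sqrt m$, and the population semigradient is $\bar g(W)=\Phi_W^*(A\Phi_WW-r)$. We write $\Phi=\Phi_{W(0)}$, and $f_0=\Phi W(0)$ for the initial function.

## 4 Main Results

Throughout, $B\ge1$, $|r|\le B$ and $m\ge B^2$.

### 4.1 The Global Optimum

As in Cai et al. (2019), $Q_*$ is the MSPBE optimum for the class $\mathcal F=\{\Phi W:W\in S_B\}$. Write $Q_*=\Phi W^*$ with $W^*\in S_B$, and let $\zeta^*=\Phi^*(AQ_*-r)$. The fixed-point equation says that $\langle\zeta^*,W-W^*\rangle\ge0$ on $S_B$.

Hence $\zeta^*=-\lambda(W^*-W(0))$ for a multiplier $\lambda\ge0$, which vanishes unless $\|W^*-W(0)\|=B$. Expanding $\|W-W(0)\|^2\le B^2$ around $W^*$ gives
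$$\|\zeta^*\|=\lambda B,\qquad \langle\zeta^*,W-W^*\rangle\ge\frac\lambda2\|W-W^*\|^2\quad\text{for all }W\in S_B.\tag{4.1}$$

### 4.2 Sharp Dependence on the Width

The following is Assumption 4.3 of Cai et al. (2019).

**Assumption 4.1 (Regularity).** For all unit vectors $w$ and all $s\ge0$, we have $\mu(|w^\top x|\le s)\le c_0s$.

**Theorem 4.2 (Upper Bound).** *Let $\beta=1/2$ under Assumption 4.1, and $\beta=1/6$ in general. For both updates,*
$$\mathbb E\|\widehat Q_{\rm out}-Q_*\|_\mu^2\le CB^2\bigl(\varrho_T+(B^2/m)^\beta\bigr).$$
*The constant $C$ depends only on $d$, $\gamma$ and, when $\beta=1/2$, on $c_0$.*

The proof is in Appendix A.4.

**Theorem 4.3 (Lower Bound).** *Let $d\ge3$, $\gamma\in[0,1)$ and $\kappa\in(0,1]$. There are $B_0=B_0(d)$ and constants $c,c_0>0$, depending only on $(d,\gamma,\kappa)$, with the following property. Let $\beta\in\{1/2,1/6\}$ and $B\ge B_0$. For every sufficiently large $m$ there is an instance with $|r|\le\kappa B$, satisfying Assumption 4.1 with constant $c_0$ if $\beta=1/2$, such that:*

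*(i) For both updates and every $T$ with $\varrho_T\le c(B^2/m)^\beta$,*
$$\mathbb E\|\widehat Q_{\rm out}-Q_*\|_\mu^2\ge cB^2(B^2/m)^\beta.$$

*(ii) With probability at least $4/5$ over the initialization, simultaneously for all $T$, all stepsize sequences and all sequences of sampled transitions,*
$$\|\widehat Q_{\rm out}-Q^\pi\|_\mu^2\ge\min_{W\in S_B}\|\widehat Q(\cdot;W)-Q^\pi\|_\mu^2+cB^2(B^2/m)^\beta.$$

The proof is in Appendix B.7.

With $\kappa=1$, the two theorems match in both $B$ and $m$, and by (2.2) they also determine the order of the MSPBE. With $\kappa=1/B$, the rewards are bounded by one and the order in $m$ is the same. Part (ii) shows that the gap does not come from the choice of a linearized benchmark. For $\gamma=0$, it is an optimization gap of projected gradient descent on the square loss.

These are worst-case statements in fixed dimension. The hard instance depends on $m$ and is not realizable, so faster rates remain possible for a fixed or realizable instance.

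## 5 Proof Sketch

### 5.1 Local Linearization and Descent

Let $L=\sup_{W,U\in S_B}\|(\Phi_W-\Phi)U\|_\mu$ denote the error of local linearization.

**Lemma 5.1 (Linearization of the Q-Function).** *In general, $\mathbb EL^2\le CB^2(B^2/m)^{1/3}$. Under Assumption 4.1, $\mathbb EL^2\le CB^3m^{-1/2}$, and $\mathbb EL^2=o(m^{-1/2})$ uniformly over instances when $B,d,c_0$ are fixed.*

The first two bounds are standard (Allen-Zhu et al., 2019; Cai et al., 2019). The next lemma is the source of the improvement over (1.1).

**Lemma 5.2 (Linearization of the Semigradient).** *Under Assumption 4.1 there is a function $\Xi\ge1$ of $W(0)$, with $\mathbb E\,\Xi^2\le C$, such that for all $M$, all $\delta$ with $\|\delta\|_\infty\le M$ and all $W\in S_B$,*
$$\|(\Phi_W-\Phi)^*\delta\|^2\le\Xi\,\chi\,\bigl(\|\Phi^*\delta\|+\chi\bigr),\qquad\text{where }\chi=MB/\sqrt m.$$

We apply it to $\delta=AQ_*-r$, for which $\|\Phi^*\delta\|=\lambda B$. The error can then be large only if $\lambda$ is large, and in that case the curvature in (4.1) absorbs it.

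One descent lemma serves both theorems.

**Lemma 5.3 (Descent Lemma).** *Condition on the initialization. Let $\mathcal W\subseteq S_B$ contain all iterates. Let $U\in S_B$ and $F\in L^2(\mu)$, and let $\zeta$ satisfy $\langle\zeta,W-U\rangle\ge0$ on $S_B$. Put $\delta=AF-r$, and suppose that $\mathcal E\ge0$ satisfies*
$$\langle\Phi_W^*\delta,U-W\rangle+\|\Phi_W^*\delta-\zeta\|^2\le\mathcal E\quad\text{for all }W\in\mathcal W.$$
*Then, with $C_\gamma$ depending only on $\gamma$,*
$$\mathbb E\|\widehat Q_{\rm out}-F\|_\mu^2\le C_\gamma\Bigl[(B^2+\|f_0\|_\mu^2+\|\zeta\|^2)\varrho_T+\mathcal E+L^2+\|\Phi U-F\|_\mu^2\Bigr].$$

These three lemmas are proved in Appendix A.

### 5.2 The Hard Instance

The random initial function is rough relative to the tangent features (cf. Chen et al., 2024), so cancelling it can use up the norm budget. We therefore place the states on a fractal. It is thick enough for Assumption 4.1, and thin enough that $f_0$ can be cancelled at bounded cost.

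**Lemma 5.4 (Thin Regular Measure).** *There is a probability measure $\nu$ on the unit ball of $\mathbb R^{d-1}$ with the following property. For every slab $S=\{y:|u^\top y-t|\le\ell\}$ with $\|u\|=1$ and $0<\ell\le1$, we have $\nu(S)\le C_d\ell$, and $S\cap\operatorname{supp}\nu$ can be covered by $C_d\ell^{-1/4}$ balls of radius $\ell$.*

For $y\in\mathbb R^{d-1}$, write $\tilde y=(1,y)$ and identify $y$ with the unit vector $\tilde y/\|\tilde y\|$. Correspondingly, write $w=(w^0,w^\perp)$. We choose a large constant $C_1=C_1(d)\ge4$, then a small $\theta>0$, and then a small $\epsilon>0$. Set
$$a=\frac{\kappa B}{C_1},\quad \tau=\epsilon\Bigl(\frac{B^2}m\Bigr)^{1/3},\quad \rho=\epsilon^6,\quad p=\begin{cases}\tau,&\beta=1/2,\\1/4,&\beta=1/6,\end{cases}\quad q=\theta p\sqrt\tau,\quad \Delta=B^2p\sqrt\tau.$$
For fixed $\epsilon$, the scale $\Delta$ is a constant multiple of $B^2(B^2/m)^\beta$.

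Let $Y\sim\nu$. Independently, let $k$ equal $-1,0,1$ with probabilities $1/4,1/2,1/4$. With $e_1,e_2$ the first two basis vectors of $\mathbb R^{d-1}$, define $\mu$ and two functions $\xi,f$ as follows.

| Region | Mass | State $y$ | $\xi$ | $f=f^\pm$ |
|---|---|---|---|---|
| Oscillation $X_0$ | $p$ | $\tau(ke_1+Y/4)$ | $(-1)^ka\lVert\tilde y\rVert$ | $0$ |
| Rare $X_1$ | $q$ | $e_1+\tau Y$ | $0$ | $\pm a$ |
| Bulk $X_2$ | $1-p-q$ | $e_2+\rho Y$ | $0$ | $0$ |

There is one action, and each next state is drawn afresh from $\mu$. The reward is $r=\xi+Af$, so $|r|\le4a\le\kappa B$. The two signs of $f$ give two instances, one of which will prove Theorem 4.3.

In the rest of this section and in Appendix B, $C$ and $c$ depend only on $(d,\gamma,\kappa)$, and not on $\theta,\epsilon,B$. The notation $o(\cdot)$ refers to $m\to\infty$ with all other parameters fixed, and $m$ is large.

Appendix B imposes at most twenty conditions on the initialization, each of probability at least $0.99$ by Markov's or Chebyshev's inequality. We denote their intersection by $\Omega$, so $\mathbb P(\Omega)\ge4/5$. Let $\omega_i=1+\|w_i\|$.

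**Lemma 5.5 (Comparator).** *On $\Omega$, for each sign there is $U=W(0)+V$ with $\|V\|\le B/2$ and $V_i=0$ for $i>m/2$, such that*
$$\|\Phi U-f\|_\mu^2=o(\Delta),\qquad \sum_i\|V_i\|^2\min\{1,\tau\omega_i/|w_i^0|\}=o(1).\tag{5.1}$$

### 5.3 Three Responses to the Oscillation

**Lemma 5.6 (Neural TD Ignores It).** *On $\Omega$, there is a convex set $\mathcal W\subseteq S_B$ that contains all iterates, whatever the stepsizes and samples, and on which*
$$|\langle\xi,\Phi_WW\rangle_\mu|+|\langle\xi,\Phi_WU\rangle_\mu|+\|\Phi_W^*\xi\|^2\le C\epsilon^{3/2}\Delta.$$

**Lemma 5.7 (The MSPBE Optimum Gives Up the Rare Region).** *On $\Omega$, the optima $Q_*^\pm$ of the two instances satisfy*
$$\|Q_*^+-f^+\|_\mu^2+\|Q_*^--f^-\|_\mu^2\ge a^2q/2.$$

**Lemma 5.8 (A Feasible Network Exploits It).** *On $\Omega$, for each sign there is $W^\sharp\in S_B$ with*
$$\|\widehat Q(\cdot;W^\sharp)-f\|_\mu^2=o(\Delta),\qquad\langle\xi,\widehat Q(\cdot;W^\sharp)\rangle_\mu\ge c\epsilon^{1/2}\Delta.$$

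By Lemmas 5.3 and 5.6, neural TD ends near $f$. Lemma 5.7 separates $f$ from $Q_*$, which gives part (i) of Theorem 4.3. Part (ii) follows from the gap between $\epsilon^{1/2}$ and $\epsilon^{3/2}$. Appendix B has the details.

## 6 Extension to Policy Optimization

With one action, neural Q-learning and neural soft Q-learning both reduce to (3.1). The exploration condition of Cai et al. (2019, Assumption 6.1) then holds with margin $1-\gamma$, and their Assumption 6.2 becomes Assumption 4.1. By Theorem 4.3, the width term in their guarantees for these algorithms cannot be improved beyond $B^3m^{-1/2}$. We do not prove a matching upper bound for several actions.

## 7 Conclusions

For two-layer ReLU networks, the worst-case width error of projected neural TD has order $m^{-1/2}$ for regular stationary distributions and $m^{-1/6}$ for arbitrary ones. The regularity condition therefore changes the width that the algorithm needs by a polynomial factor. Our lockstep argument uses a single trained layer, and the corresponding lower bound for deeper networks is left open.

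## Appendix A: Proofs for the Upper Bound

### A.1 Proof of Lemma 5.1

Let $u_i=\|W_i-w_i\|+\|U_i-w_i\|$, so that $\sum_iu_i^2\le4B^2$. If $W_i$ and $w_i$ have different activations at $x$, then $|w_i^\top x|\le\|W_i-w_i\|$, and hence $|U_i^\top x|\le u_i$. Therefore
$$|(\Phi_W-\Phi)U(x)|\le m^{-1/2}\sum_iu_i\mathbf 1\{|w_i^\top x|\le u_i\}.$$

Fix $h\ge1/m$ and let $J=\{i:u_i>h\}$. The terms outside $J$ contribute at most $hm^{-1/2}\#\{i:|w_i^\top x|\le h\}$. This does not depend on $W$ or $U$, and its second moment is at most $Cmh^4$. The terms in $J$ contribute at most $4B^2/(h\sqrt m)$. Taking $h=(B^2/m)^{1/3}$ proves the first bound.

Under Assumption 4.1, the Cauchy–Schwarz and Hölder inequalities bound the squared $L^2(\mu)$ norm of the contribution of $J$ by
$$\frac{4B^2}m\sum_{i\in J}\frac{c_0u_i}{\|w_i\|}\le\frac{8c_0B^3}m|J|^{1/10}\Bigl(\sum_{i=1}^m\|w_i\|^{-5/2}\Bigr)^{2/5}.$$
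Here $\mathbb E\|w_i\|^{-5/2}<\infty$ because $d\ge3$. Applying this estimate to all $m$ neurons proves the second bound. Taking $h=m^{-2/5}$ and using $|J|\le4B^2/h^2$ gives $\mathbb EL^2=O(m^{-3/5}+m^{-13/25})$, which proves the third. ∎

### A.2 Proof of Lemma 5.2

By scaling, take $M=1$. Note that necessarily $c_0\ge1$. Let $\phi_w(x)=\mathbf 1\{w^\top x>0\}x$ and $\mathcal G=\{G_\delta:\|\delta\|_\infty\le1\}$. Each $G\in\mathcal G$ is invariant under positive scaling of its argument and satisfies $\|G(w)\|\le1$. Assumption 4.1 gives
$$\|G(w)-G(z)\|\le\mu(\phi_w\ne\phi_z)\le c_0\|w-z\|/\|w\|.\tag{A.1}$$
This handles the neurons whose norm is not small. The first three steps deal with the others.

**Step 1: entropy.** We claim that for $t\le1/2$ there is a $t/8$-net $\mathcal G_t\subseteq\mathcal G$ in the supremum norm with
$$\log|\mathcal G_t|\le Ct^{-2+2/d}\log(1/t).\tag{A.2}$$
We use the dual Sudakov inequality (Pajor and Tomczak-Jaegermann, 1986) in the following form. If $v_1,\dots,v_N$ have norm at most $R$ in a Hilbert space, then $\{(\langle\delta,v_j\rangle)_{j\le N}:\|\delta\|\le1\}$ can be covered by $\exp(CR^2s^{-2}\log 2N)$ cubes of half-side $s$.

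Let $s=t/(100d)$ and $\ell=t^{2/d}$. Take a minimal $s/c_0$-net $\mathcal N$ of the sphere. For $w\in\mathcal N$, let $\hat w$ be the nearest point of a minimal $\ell$-net, and write
$$G_\delta(w)=G_\delta(\hat w)+\mathbb E_\mu[\delta(\phi_w-\phi_{\hat w})].$$
The first terms consist of $C\ell^{1-d}$ numbers in $[-1,1]$. They are covered by $\exp(C\ell^{1-d}\log(1/t))$ cubes of half-side $s$. By (A.1), the dual Sudakov inequality applies to the coordinates of the second terms with $R^2=c_0\ell$, and gives $\exp(C\ell t^{-2}\log(1/t))$ cubes.

Two functions in the same pair of cubes differ in each coordinate by at most $4s$ on $\mathcal N$, and by at most $6s$ everywhere. Choosing one function for each occupied pair proves (A.2).

**Step 2: geometry.** Let $\mathsf p$ be the law $N(0,I_d/d)$. For $G\in\mathcal G$ and $s,t\in(0,1]$, define
$$\mathsf E=\{w:\|G(w)\|>t/4\},$$
$$\mathsf N=\{w:\|w\|\le s,\ \|w-z\|\le2ts\text{ for some }z\text{ with }\|G(z)\|>t/2\}.$$
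We claim that $\mathsf p(\mathsf N)\le Cs^d\,\mathsf p(\mathsf E)$.

Let $z_1,\dots,z_n$ be a maximal $t/(4c_0)$-separated set of unit vectors at which $\|G\|>t/2$. The open caps of radius $t/(8c_0)$ around them are disjoint, and they lie in the cone $\mathsf E$ by (A.1). So $nt^{d-1}\le C\mathsf p(\mathsf E)$.

If $w\in\mathsf N$, the corresponding $z$ has norm at most $3s$, so $w$ is within $3ts$ of one of the lines $\mathbb Rz_j$. Thus $\mathsf N$ has volume at most $Cns(ts)^{d-1}$. The density of $\mathsf p$ is bounded, and the claim follows.

**Step 3: counting.** Let $N(S)=\#\{i:w_i\in S\}$. The binomial moment generating function gives $\mathbb Ee^{N(S)-2m\mathsf p(S)}\le1$ and $\mathbb Ee^{m\mathsf p(S)/2-N(S)}\le1$. With $t=2^{-j}$ and $s=2^{-l}$, define $X\ge0$ by
$$e^X=1+\sum_{j\ge1,\,l\ge0}\ \sum_{G\in\mathcal G_t}\frac{e^{-j-l}}{|\mathcal G_t|}\Bigl(e^{N(\mathsf N)-2m\mathsf p(\mathsf N)}+e^{m\mathsf p(\mathsf E)/2-N(\mathsf E)}\Bigr).$$
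Then $\mathbb Ee^X\le C$. Each term of the sum is at most $e^X$, so Step 2 gives, for all $j$, $l$ and $G\in\mathcal G_t$,
$$N(\mathsf N)\le Cs^dN(\mathsf E)+C(\log|\mathcal G_t|+j+l+X).\tag{A.3}$$

**Step 4: summation.** Fix $G=G_\delta$, $W\in S_B$ and $s=2^{-l}$. Put $u_i=\|W_i-w_i\|$ and $S^2=\sum_i\|G(w_i)\|^2=m\|\Phi^*\delta\|^2$.

Suppose that $\|w_i\|\le s$. Either $\|G(W_i)\|\le u_i/s$, or $u_i/s<\|G(W_i)\|\in(t,2t]$ for some $t=2^{-j}$ with $j\ge1$. In the second case, $w_i$ lies in the set $\mathsf N$ of the element of $\mathcal G_t$ nearest to $G$. The set $\mathsf E$ of that element is contained in $\{\|G\|>t/8\}$. Multiplying (A.3) by $4t^2$, summing over $j$ and using (A.2), we get
$$\sum_{i:\|w_i\|\le s}\|G(W_i)\|^2\le B^2/s^2+Cs^dS^2+C(1+l+X).$$

This also holds with $W=W(0)$. We use (A.1) for the neurons with $\|w_i\|>s$. Since $1+l\le s^{-2}$ and $B\ge1$,
$$m\|(\Phi_W-\Phi)^*\delta\|^2=\sum_i\|G(W_i)-G(w_i)\|^2\le C(1+X)\bigl(B^2/s^2+s^2S^2\bigr).$$
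Choose $s^2$ within a factor of four of $\min\{1,B/S\}$. The right side is then at most $C(1+X)B(B+S)$. The lemma follows with $\Xi=C(1+X)$. ∎

### A.3 Proof of Lemma 5.3

Let $\Psi(W)=\|W-U\|^2+2\eta\langle\zeta,W-U\rangle$, which is nonnegative on $S_B$. The optimality condition for $W^+=\Pi_{S_B}(W-\eta g)$ gives
$$\|W^+-U\|^2\le\|W-U\|^2-\|W^+-W\|^2-2\eta\langle g,W^+-U\rangle.$$
Add $2\eta\langle\zeta,W^+-U\rangle$ and complete the square in $W^+-W$ to obtain
$$\Psi(W^+)\le\Psi(W)-2\eta\langle g,W-U\rangle+\eta^2\|g-\zeta\|^2.$$

Put $D=\Phi_WW-F$ and $D'=\Phi_WU-F$, so that $\|D'\|_\mu\le L+\|\Phi U-F\|_\mu$. We have $\bar g(W)=\Phi_W^*(AD+\delta)$ and $\Phi_W(W-U)=D-D'$. By (2.1),
$$\langle\bar g(W),W-U\rangle\ge\tfrac34(1-\gamma)\|D\|_\mu^2-\tfrac4{1-\gamma}\|D'\|_\mu^2-\langle\Phi_W^*\delta,U-W\rangle,$$
$$\|\bar g(W)-\zeta\|^2\le8\|D\|_\mu^2+2\|\Phi_W^*\delta-\zeta\|^2.$$

The variance $v$ of $g$ is zero for the population update. For the stochastic update, $v\le C(B^2+\|f_0\|_\mu^2)$, because $|\widehat Q(x;W)-f_0(x)|\le B$. Since $8\eta\le1-\gamma$,
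$$\mathbb E[\Psi(W^+)\mid W]\le\Psi(W)-\tfrac12\eta(1-\gamma)\|D\|_\mu^2+2\eta\Bigl(\mathcal E+\tfrac4{1-\gamma}\|D'\|_\mu^2\Bigr)+\eta^2v.$$

Summing over $t<T$ and using $\Psi(W(0))\le2B^2+\|\zeta\|^2$ gives the stated bound for $T^{-1}\sum_t\mathbb E\|D(t)\|_\mu^2$. Finally, $\Phi$ is linear, so $\|\widehat Q_{\rm out}-F\|_\mu\le T^{-1}\sum_t\|D(t)\|_\mu+2L$. ∎

### A.4 Proof of Theorem 4.2

Apply Lemma 5.3 with $\mathcal W=S_B$, $U=W^*$, $F=Q_*$ and $\zeta=\zeta^*$. Then $\|\zeta^*\|\le\|\delta\|_\infty\le M$, where $M=3B+2\|f_0\|_\infty$. The contraction inequality (Ledoux and Talagrand, 1991, Theorem 4.12), applied to the signs $b_i$ and the 1-Lipschitz function $\sigma$, gives
$$\mathbb E\|f_0\|_\infty^4\le16\,\mathbb E\Bigl\|m^{-1/2}\sum_ib_iw_i\Bigr\|^4\le32.$$
Hence $\mathbb EM^4\le CB^4$.

Let $R=\|(\Phi_W-\Phi)^*\delta\|$ and $z=\|W-W^*\|\le2B$. By (4.1), we may take for $\mathcal E$ any upper bound on $Rz-\lambda z^2/2+R^2$.

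*General case.* Taking the points $W(0)\pm BZ$ with $\|Z\|=1$ in the definition of $L$ shows that $\Phi_W-\Phi$ has operator norm at most $L/B$. This norm is also at most one. So $R\le M\min\{1,L/B\}$, and we may take $\mathcal E=2M^2L/B$. By Lemma 5.1 and Cauchy–Schwarz, $\mathbb E\mathcal E\le CB^2(B^2/m)^{1/6}$.

*Under Assumption 4.1.* Lemma 5.2 and (4.1) give $R\le\sqrt{\Xi\chi\lambda B}+\sqrt\Xi\,\chi$ and $R^2\le2\Xi\chi M$. Since $z\sqrt{\Xi\chi\lambda B}-\lambda z^2/2\le\Xi\chi B/2$, we may take $\mathcal E=3\Xi M^2B/\sqrt m$. Its expectation is at most $CB^3m^{-1/2}$.

In both cases, Lemma 5.1 bounds $\mathbb EL^2$ by the same order. ∎

## Appendix B: Proofs for the Lower Bound

### B.1 Proof of Lemma 5.4

We follow the martingale method of Peres and Rams (2016) and Shmerkin and Suomala (2018). Attach to each nonempty word $\alpha$ over five letters an independent vector $Z_\alpha$, with a fixed smooth rotation-invariant density supported in the unit ball. Put $y_\alpha=\sum_{1\le l\le|\alpha|}4^{-l}Z_{\alpha|l}$, where $\alpha|l$ is the prefix of length $l$. Given these vectors, let $\nu$ be the law of $y_\alpha$ for a uniformly random infinite word.

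Let $\varphi$ be the density of $\sum_{l\ge1}4^{-l}u^\top Z_l$, for independent copies $Z_l$. It is bounded and Lipschitz, and it does not depend on the unit vector $u$. It also satisfies $\varphi(s)=4\,\mathbb E\varphi(4s-u^\top Z_1)$. Define
$$H_j(u,t)=(4/5)^j\sum_{|\alpha|=j}\varphi\bigl(4^j(t-u^\top y_\alpha)\bigr),\qquad D_j=\max\{1,\sup H_j\}.$$

Given the first $j$ levels, $H_{j+1}(u,t)$ is a sum of independent terms in $[0,C(4/5)^j]$, with mean $H_j(u,t)\le D_j$. By Chernoff's bound, it exceeds $(1+j^{-2})D_j$ with probability at most $\exp(-cj^{-4}(5/4)^j)$.

The function $H_{j+1}$ is $C16^j$-Lipschitz and vanishes for $|t|>1$. A union bound over a net of size $e^{Cj}$ and the Borel–Cantelli lemma show that, almost surely, $D_{j+1}\le(1+2j^{-2})D_j$ for all large $j$. Fix a realization with $\sup_jD_j<\infty$.

Since $\varphi$ is bounded below on some interval, every slab of half-width $2\cdot4^{-j}$ contains $y_\alpha$ for at most $C(5/4)^j$ words of length $j$. Each word of length $j$ carries mass $5^{-j}$, located within $4^{-j}$ of $y_\alpha$. Choose $j$ with $4^{-j-1}<\ell\le4^{-j}$. Both claims follow, because $5/4<4^{1/4}$. ∎

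### B.2 Basic Properties of the Instance

We take $\rho\le1/4$ and $\tau\le\rho$, so that all states have $\|\tilde y\|\le2$.

**Regularity.** Let $\|w\|=1$ and $s\le1/8$. If a state satisfies $|w^\top x|\le s$, then $|w^\top\tilde y|\le2s$. This forces $\|w^\perp\|\ge1/4$, so all such states lie in a slab of half-width $8s$. By Lemma 5.4, their mass is at most $Cs(p/\tau+q/\tau+1/\rho)$. Thus Assumption 4.1 holds with $c_0=C/\rho$ when $\beta=1/2$. For both values of $\beta$, Lemma 5.1 now gives
$$L^2=o(\Delta)\quad\text{on }\Omega.\tag{B.1}$$

**The oscillation.** With $y=\tau(ke_1+Y/4)$, we have
$$G_\xi(w)=ap\,\mathbb E\bigl[(-1)^k\mathbf 1\{w^\top\tilde y>0\}\tilde y\bigr].$$
Since $\mathbb E[(-1)^k\tilde y]=0$, this vanishes if the activation of $w$ is constant on $X_0$. As $\|y\|\le2\tau$ on $X_0$,
$$G_\xi(w)\ne0\ \Rightarrow\ |w^0|\le2\tau\|w\|,\qquad |G_\xi(w)^\top z|\le ap\bigl(|z^0|+2\tau\|z\|\bigr).\tag{B.2}$$

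Let $J(W)=\{i:G_\xi(W_i)\ne0\}$ and $I_0=\{i:|w_i^0|\le4\tau\omega_i\}$. We have $\mathbb E\sum_{i\in I_0}\omega_i\le Cm\tau$, so $\sum_{i\in I_0}\omega_i\le Cm\tau$ on $\Omega$. For $i\in J(W)$, (B.2) gives $|w_i^0|\le2\tau\omega_i+2\|W_i-w_i\|$. Hence
$$4\tau\omega_i<|w_i^0|\le4\|W_i-w_i\|\quad\text{for }i\in J(W)\setminus I_0.\tag{B.3}$$

We will use the identities $m\tau^3=\epsilon^3B^2$ and $Bp\sqrt m\,\tau^2=\epsilon^{3/2}\Delta$. If $W\in S_B$ and $\sum_{i\in J(W)}\omega_i\le Cm\tau$, then (B.2) gives
$$\frac1{\sqrt m}\sum_i|G_\xi(W_i)^\top W_i|\le\frac{4ap\tau}{\sqrt m}\bigl(Cm\tau+B\sqrt m\bigr)\le C\epsilon^{3/2}\Delta.\tag{B.4}$$

### B.3 Proof of Lemma 5.5

In this proof, constants depend only on $d$. The set $\mathcal Y=\{0,e_1\}\cup(e_2+\rho\operatorname{supp}\nu)$ does not depend on $m$. Define the *cost* of a function $H$ as the least $L^2(\mathsf p)$ norm of a scalar function $v$ such that
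$$H(y)=\mathbb E_{w\sim\mathsf p}\bigl[v(w)\mathbf 1\{w^\top\tilde y>0\}\bigr]\quad\text{for all }y\in\mathcal Y.$$

**Step 1: smooth functions.** We use a Fourier representation in the manner of Barron (1993) and Ji et al. (2020). For $H\in C_c^\infty(\mathbb R^{d-1})$, let $[H]^2=\int\|\upsilon\|^d|\widehat H(\upsilon)|^2\,d\upsilon$. Fourier inversion in polar coordinates gives
$$H(y)=\int_{S^{d-2}}H_u(u^\top y)\,du,\qquad H_u(t)=c_d\int_{\mathbb R}|s|^{d-2}\widehat H(su)e^{\mathrm ist}\,ds.$$
By Plancherel's theorem, $\iint|H_u'(t)|^2\,dt\,du\le C[H]^2$. For $\|y\|\le2$,
$$H(y)=c_H+\int_{S^{d-2}}\int_{-2}^2H_u'(t)\mathbf 1\{u^\top y>t\}\,dt\,du,$$
where $c_H$ is a constant. Setting $y=0$ shows that $|c_H|\le\|H\|_\infty+C[H]$, and this constant is represented by $v=2c_H$.

The pair $(u,t)=(w^\perp,-w^0)/\|w^\perp\|$ has a density bounded below on $S^{d-2}\times[-2,2]$. Moreover, $u^\top y>t$ exactly when $w^\top\tilde y>0$. So $H$ has cost at most $C(\|H\|_\infty+[H])$.

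**Step 2: one neuron.** We show that $y\mapsto\sigma(z^\top\tilde y)$ has cost at most $C\|z\|$. If this function is affine on $\|y\|\le2$, multiply it by a smooth cutoff and use Step 1. Otherwise, by scaling, it suffices to treat $\sigma(u^\top y-t)$ with $\|u\|=1$ and $|t|\le2$.

Let $\sigma_1$ be smooth and equal to $\sigma$ outside $[-1,1]$, and put $\psi(s)=\sigma_1(2s)/2-\sigma_1(s)$. Then $\psi$ is supported in $[-1,1]$, and
$$\sigma(s)=\sigma_1(s)+\sum_{\ell\in\{1,1/2,1/4,\dots\}}\ell\,\psi(s/\ell).$$
Substitute $s=u^\top y-t$. The first term has bounded cost by Step 1 and a cutoff.

Split the term of scale $\ell$ using a fixed smooth lattice partition of unity, dilated by $\ell$. By Lemma 5.4, all but $C\ell^{-1/4}$ of the pieces vanish on $\mathcal Y$, uniformly in $\rho$. Each piece is a translate of $\ell H(\cdot/\ell)$, where $H$ has uniformly bounded support and derivatives. Since $[\ell H(\cdot/\ell)]=\ell^{1/2}[H]$, each piece has cost at most $C\ell^{1/2}$. The total cost is at most $C\sum_\ell\ell^{1/4}\le C$.

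**Step 3: sampling.** Let $v_z$ be the minimum-norm representer of $\sigma(z^\top\tilde y)$. It can be taken jointly measurable, being the limit of minimum-norm interpolants on finite subsets of $\mathcal Y$. Let $v_*$ represent the function that equals $\sqrt2$ at $e_1$ and zero elsewhere on $\mathcal Y$. By Step 1, we may take $\|v_*\|\le C$.

With $m'=\lfloor m/2\rfloor$, set $V_i=0$ for $i>m'$, and
$$V_i=\frac{b_i\sqrt m}{m'}\Bigl(\pm a\,v_*(w_i)-\frac1{\sqrt m}\sum_{j\ne i}b_jv_{w_j}(w_i)\Bigr)(1,0,\dots,0)\quad\text{for }i\le m'.$$
Averaging over the signs gives $\mathbb E\|V\|^2\le C(a^2+1)$. So $\|V\|\le B/2$ on $\Omega$, provided that $C_1$ and $B_0$ are large.

In the same way, the expectation of the sum in (5.1) is at most
$$C\,\mathbb E_{w,z\sim\mathsf p}\Bigl[\bigl(a^2v_*(w)^2+v_z(w)^2\bigr)\min\{1,\tau(1+\|w\|)/|w^0|\}\Bigr].$$
This tends to zero by dominated convergence, since $v_*$ and $v_z$ do not depend on $m$.

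Now fix $y\in\mathcal Y$, with the convention $f(0)=0$ and $f(e_1)=\pm a$. Given $w_j$, the average
$$\frac1{m'}\sum_{i\le m',\,i\ne j}\mathbf 1\{w_i^\top\tilde y>0\}v_{w_j}(w_i)$$
estimates $\sigma(w_j^\top\tilde y)$ with mean squared error at most $C\|w_j\|^2/m$. The analogous average of $v_*$ has mean squared error at most $C/m$. Since $\Phi U=f_0+\Phi V$ and the signs $b_j$ are independent, $\mathbb E(\Phi U-f)(y)^2\le CB^2/m$.

Finally, each state $x\in X_0\cup X_1$ is within $2\tau$ of the corresponding center $x_c\in\mathcal Y$, and $f(x)=f(x_c)$. We have $\mathbb E(f_0(x)-f_0(x_c))^2\le C\tau^2$ and
$$|\Phi V(x)-\Phi V(x_c)|^2\le\|V\|^2\cdot\frac1m\sum_i\|\phi_{w_i}(x)-\phi_{w_i}(x_c)\|^2.$$
The last average has mean at most $C\tau$. Hence
$$\mathbb E\bigl[\|\Phi U-f\|_\mu^2;\ \|V\|\le B/2\bigr]\le CB^2(1/m+p\tau)=o(\Delta).$$
Markov's inequality gives (5.1). ∎

### B.4 Proof of Lemma 5.6

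Let
$$I_1=\bigl\{i:\min\{|w_i^\top\tilde e_1|,|w_i^\top\tilde e_2|\}\le4\rho\omega_i\bigr\}.$$
Call a neuron *locked* if it is outside $I_0\cup I_1$, and define
$$\mathcal W=\{W\in S_B:\|W_i-w_i\|\le\tau\text{ for every locked }i\}.$$
For $W\in\mathcal W$ and locked $i$, the sign of $W_i^\top\tilde y$ is constant on each of $X_0,X_1,X_2$. The three signs are those of $w_i^0$, $w_i^\top\tilde e_1$ and $w_i^\top\tilde e_2$.

**Step 1: lockstep.** Divide the locked neurons into eight classes according to these signs. The three linear functionals are linearly independent, so for small $\epsilon$ each class has probability at least $2c$. On $\Omega$, each class has at least $cm$ members.

We prove by induction that $b_i(W_i(t)-w_i)$ is the same vector for all $i$ in a class. This is true at $t=0$. If it is true at time $t$, then $W(t)\in S_B$ forces the common vector to have norm at most $B/\sqrt{cm}\le\tau$. So $W(t)\in\mathcal W$, and the members of a class have the same activation at every state. Consequently $b_ig_i(t)$ is the same for all of them. The projection multiplies all displacements by one scalar, which completes the induction.

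**Step 2: few neurons can reach the oscillation.** Let $h=(B^2/(m\rho))^{1/3}$ and
$$\Sigma=\sum_{i\in I_1}\frac{\omega_i^2}{(w_i^0)^2+h^2}.$$
To bound its mean, split the Gaussian integral into the shells $n\le1+\|w\|<n+1$. Use $w^0$ and $w^\top\tilde e_j$ as two of the coordinates, for $j=1,2$. This gives
$$\mathbb E\Sigma\le Cm\sum_{n\ge1}n^{d+1}e^{-(n-1)^2/2}\,\frac\rho h\le\frac{CB^2}{h^4}.$$
So $\Sigma\le CB^2/h^4$ on $\Omega$.

Fix $W\in\mathcal W$ and let $J'=J(W)\setminus I_0$. No locked neuron is in $J(W)$, so $J'\subseteq I_1$. Put $S=\sum_{i\in J'}\omega_i\ge|J'|$. Cauchy–Schwarz and (B.3) give $S^2\le\Sigma(16B^2+h^2S)$. Hence
$$S\le4B\sqrt\Sigma+h^2\Sigma\le CB^2/h^2=C\epsilon^3m\tau.\tag{B.5}$$

**Step 3: the three bounds.** By (B.5), $\sum_{i\in J(W)}\omega_i\le Cm\tau$. So (B.4) bounds $|\langle\xi,\Phi_WW\rangle_\mu|$. Also, $\|\Phi_W^*\xi\|^2\le4a^2p^2|J(W)|/m=o(\Delta)$.

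For the remaining term, (B.2) gives
$$|\langle\xi,\Phi_WU\rangle_\mu|\le\frac{ap}{\sqrt m}\sum_{i\in J(W)}\bigl(|w_i^0|+2\tau\omega_i+2\|V_i\|\bigr).$$
By (5.1), $\sum_{i\in I_0}\|V_i\|^2=o(1)$. So the indices in $I_0$ contribute at most $Cm\tau^2+o(\sqrt{m\tau})$ to the sum. By (B.3) and (B.5), the indices in $J'$ contribute at most $7B\sqrt{|J'|}\le C\epsilon^{3/2}B\sqrt{m\tau}$. Since $\epsilon^{3/2}B\sqrt{m\tau}=m\tau^2$, the right side is at most $Cap\sqrt m\,\tau^2\le C\epsilon^{3/2}\Delta$. ∎

### B.5 Proof of Lemma 5.7

**Step 1: the tangent features see the oscillation.** Suppose that $e_1^\top w^\perp\ge0.9\|w^\perp\|$ and $-w^0/\|w^\perp\|\in(0.3\tau,0.6\tau)$. This event has probability at least $c\tau$. On it, $w$ is active at a state of $X_0$ exactly when $k=1$, so $\|G_\xi(w)\|\ge ap/4$. Since $m\tau\to\infty$, on $\Omega$ we have
$$\|\Phi^*\xi\|\ge cap\sqrt\tau\ge c\Delta/B.\tag{B.6}$$

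Let $Z=\Phi^*\xi/\|\Phi^*\xi\|$. We show that $\Phi Z$ is small. The quantity
$$\Phi\Phi^*\xi(x)=\frac1m\sum_i\mathbf 1\{w_i^\top x>0\}G_\xi(w_i)^\top x$$
is an average of independent terms. They are bounded by $2ap$ and are nonzero with probability at most $C\tau$. So its variance is at most $Ca^2p^2\tau/m$, and its mean is at most $Cap\tau$ in absolute value.

For $x\in X_1\cup X_2$ the mean is smaller. It equals
$$ap\,\mathbb E\bigl[(-1)^kK(\tilde y,x)\bigr],\qquad K(z,x)=z^\top x\,\frac{\pi-\angle(z,x)}{2\pi},$$
with $y=\tau(ke_1+Y/4)$. The angle is bounded away from $0$ and $\pi$, so $K$ has bounded second derivatives in $y$. The expectation over $k$ is a second difference with step $\tau$, and the mean is therefore at most $Cap\tau^2$ in absolute value.

Combining these estimates with (B.6), on $\Omega$ we get
$$B^2\|\Phi Z\|_\mu^2\le CB^2(1/m+p\tau+\tau^3)=o(\Delta).$$

**Step 2: the multiplier is large.** Fix either sign. Let $U'=U+3BZ$, which need not be feasible. Put $D=Q_*-f$ and $D'=\Phi U'-f$, so that $\|D'\|_\mu^2=o(\Delta)$. Since $\zeta^*=\Phi^*(AD-\xi)$ and $\|U-W^*\|\le2B$,
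$$\langle-\zeta^*,U'-W^*\rangle=\langle\Phi^*\xi,U'-W^*\rangle+\langle AD,D-D'\rangle_\mu\ge B\|\Phi^*\xi\|-\frac{\|D'\|_\mu^2}{1-\gamma}\ge c\Delta.$$
By (4.1), the left side is at most $5\lambda B^2$. Hence $\lambda\ge cp\sqrt\tau$.

**Step 3: the two optima nearly coincide.** Let $z=W^*_+-W^*_-$. Apply (4.1) to each instance at the optimum of the other, and add the two inequalities:
$$\frac{\lambda_+}2\|z\|^2\le\langle\zeta^*_--\zeta^*_+,z\rangle=2\langle Af^+,\Phi z\rangle_\mu-\langle A\Phi z,\Phi z\rangle_\mu\le4aq\|z\|.$$
The last step uses $\mathbb E_\mu|Af^+|\le2aq$ and $|\Phi z|\le\|z\|$.

Thus $\|z\|\le C\theta a$. Fix $\theta$ so that this is at most $a$. Then $|Q_*^+-Q_*^-|\le a$ everywhere, while $f^+-f^-=2a$ on $X_1$. So $\|Q_*^+-f^+\|_\mu+\|Q_*^--f^-\|_\mu\ge a\sqrt q$, which implies the lemma. ∎

### B.6 Proof of Lemma 5.8

Let $h=c_1(B^2/m)^{1/3}=c_1\tau/\epsilon$, for a small constant $c_1=c_1(d)$, and let
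$$I_2=\{i>m/2:\ b_i=-1,\ |w_i^0|\le h\}.$$
Set $W_i^\sharp=(0,w_i^\perp)$ for $i\in I_2$, and $W_i^\sharp=U_i$ otherwise. On $\Omega$ we have $\sum_{i\in I_2}(w_i^0)^2\le C_dmh^3\le B^2/4$, so $W^\sharp\in S_B$.

**Correlation with $\xi$.** Apply the identity $\sigma(s+t)-2\sigma(s)+\sigma(s-t)=\sigma(|t|-|s|)$ with $t=e_1^\top w_i^\perp$ and $s=Y^\top w_i^\perp/4$. It shows that the neurons in $I_2$ contribute at least
$$\frac{ap\tau}{4\sqrt m}\sum_{i\in I_2}\sigma\bigl(|e_1^\top w_i^\perp|-\|w_i^\perp\|/4\bigr)$$
to $\langle\xi,\widehat Q(\cdot;W^\sharp)\rangle_\mu$. The sum has mean at least $cmh$ and variance at most $Cmh$. So on $\Omega$ this contribution is at least $cap\sqrt m\,\tau h\ge c\epsilon^{1/2}\Delta$.

For $i\in J(U)\setminus I_0$, (B.3) shows that the $i$-th term of the sum in (5.1) is at least $\tau^2\omega_i/4$. Therefore
$$\sum_{i\in J(U)\setminus I_0}\omega_i=o(\tau^{-2})=o(m\tau).$$
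By (B.4) applied to $U$, the neurons outside $I_2$ contribute at most $C\epsilon^{3/2}\Delta$ in absolute value. For small $\epsilon$, the correlation is at least $c\epsilon^{1/2}\Delta$.

**Distance to $f$.** By (B.1) and (5.1), it suffices to bound
$$\Phi(W^\sharp-U)(y)=\frac1{\|\tilde y\|\sqrt m}\sum_{i\in I_2}w_i^0\,\mathbf 1\{w_i^0+y^\top w_i^\perp>0\}.$$
Its variance is at most $Ch^3$, and its mean is at most $C\sqrt m\,h^2$ in absolute value.

On $X_1\cup X_2$ we have $\|y\|\ge1/2$. Given $|w_i^0|\le h$, the indicator then differs from $\mathbf 1\{y^\top w_i^\perp>0\}$ with probability at most $Ch$. By the symmetry of $w_i^0$, the mean there is at most $C\sqrt m\,h^3$ in absolute value. Thus
$$\mathbb E\|\Phi(W^\sharp-U)\|_\mu^2\le C(h^3+pmh^4+mh^6)=o(\Delta),$$
and Markov's inequality finishes the proof. ∎

### B.7 Proof of Theorem 4.3

The reward bound and Assumption 4.1 were verified in Section 5.2 and Appendix B.2.

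**Part (i).** On $\Omega$, apply Lemma 5.3 with $F=f$, $\zeta=0$, and the $U$ and $\mathcal W$ of Lemmas 5.5 and 5.6. Here $\delta=-\xi$, so we may take $\mathcal E=C\epsilon^{3/2}\Delta$. Also $\|f_0\|_\mu\le\|\Phi U\|_\mu+\|V\|\le B$. Together with (B.1) and (5.1), this gives
$$\mathbb E\bigl[\|\widehat Q_{\rm out}-f\|_\mu^2;\Omega\bigr]\le C\bigl(B^2\varrho_T+\epsilon^{3/2}\Delta\bigr).$$

By Lemma 5.7, one of the two signs satisfies $\mathbb E[\|Q_*-f\|_\mu^2;\Omega]\ge a^2q/5$. This sign depends neither on $T$ nor on the update. For this sign, the inequality $\|u-v\|^2\ge\|u\|^2/2-\|v\|^2$ gives
$$\mathbb E\|\widehat Q_{\rm out}-Q_*\|_\mu^2\ge\frac{\kappa^2\theta}{10C_1^2}\Delta-C\bigl(B^2\varrho_T+\epsilon^{3/2}\Delta\bigr).$$
The constants $C$ and $\theta$ do not depend on $\epsilon$. For small $\epsilon$, the right side is therefore at least $c\Delta$ whenever $B^2\varrho_T\le c\Delta$.

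**Part (ii).** Since $P$ averages over $\mu$, we have $Q^\pi=f+\xi+c_\xi$, where $c_\xi=\gamma\,\mathbb E_\mu\xi/(1-\gamma)$ and $|c_\xi|\le Cap\tau^2$. For any $Q$,
$$\|Q-Q^\pi\|_\mu^2=\|Q-f-c_\xi\|_\mu^2-2\langle\xi,Q\rangle_\mu+\text{a term independent of }Q.$$
The averaged iterate lies in the convex set $\mathcal W$. So on $\Omega$, Lemmas 5.6 and 5.8 give
$$\|\widehat Q_{\rm out}-Q^\pi\|_\mu^2-\|\widehat Q(\cdot;W^\sharp)-Q^\pi\|_\mu^2\ge\bigl(c\epsilon^{1/2}-C\epsilon^{3/2}-o(1)\bigr)\Delta.$$

Fix $\epsilon=\epsilon(d,\gamma,\kappa)$ small enough for both parts. Then $\Delta\ge\epsilon^{3/2}B^2(B^2/m)^\beta/4$, and $c_0=C\epsilon^{-6}$ depends only on $(d,\gamma,\kappa)$. This proves the theorem. ∎
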